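\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bf Deterministic Linear-Quadratic Stackelberg Games:\\ The Price of Weak Time Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract:} This paper determines how much the leader of a finite-horizon, discrete-time linear-quadratic Stackelberg game must lose, in the worst case, if her open-loop plans are to be weakly time-consistent. The leader's weights and the follower's control weight are assumed positive definite. The price of a solution rule is the largest ratio of its cost to the precommitment cost, over all initial times and states. Three minimax values are found. If each weight of the leader lies between $1$ and $\kappa$ times the corresponding weight of the follower, the best price that can be guaranteed is exactly $(\kappa+1)^2/(4\kappa)$ for every horizon $N\ge2$. On the same class of games, the equilibrium solution of Ni, Liu and Zhang has unbounded price for every $\kappa>1$. If the weights are unrelated, but the leader may enlarge the game by a decoupled linear system with a nonnegative quadratic cost, the best price that can be guaranteed in the enlarged game is exactly $2$. If her rule must also be linear, it is $(4/\pi^4+o(1))\ln^2N$. All three lower bounds come from time-invariant games with three states and scalar controls.

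\medskip
{\bf Key words:} Stackelberg game, weak time consistency, lower bound, triangular truncation

\section{Introduction}

In an open-loop Stackelberg game, the leader announces her whole control sequence and the follower replies optimally. It has been known since the 1970s that the leader's best announcement is time-inconsistent \cite{SC,Kydland}: if she solves her problem again later, she usually drops the rest of it. A solution that reproduces itself when it is recomputed along its own trajectory is called weakly time-consistent \cite[Section 5.6]{BO}.

For deterministic linear-quadratic (LQ, for short) games, Ni, Liu and Zhang \cite{NLZ} seek such a solution through Strotz's game between the successive selves of a player \cite{Strotz}, and describe it by Riccati-like equations. In continuous time, Strotz-type equilibria of Stackelberg games are studied in \cite{MY,WYZ} and, under closed-loop information, in \cite{LMW}. These works concern the characterization and existence of particular solutions. In economics, other selections of a time-consistent policy are proposed in \cite{CM,BE}. Worst-case cost ratios have been studied for a different source of inconsistency, the present bias of a single agent \cite{KO}. We know of no earlier worst-case bound that covers all weakly time-consistent solutions of LQ Stackelberg games. There are three reasons to look for one.

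Firstly, weak time consistency says nothing about cost. To judge how far the solution of \cite{NLZ} can be improved, one needs the best guarantee that any solution with this property can offer.

Secondly, a common response to time inconsistency is to enlarge the state. The added state may be a costless record of multipliers \cite{MM}, or it may affect payoffs, as government debt does in \cite{LS,PPS}. A lower bound should say what happens after an enlargement. We treat all enlargements by an LQ system that the leader controls and that is decoupled from the original game. Such a system can store information and can burn money, a device used for another purpose in \cite{BD}. Instruments that interact with the follower, such as debt, are not covered.

Thirdly, Riccati equations produce linear solutions, and it is natural to ask what linearity costs.

We measure a solution rule by its \emph{price}: the largest ratio, over all initial pairs, of the leader's cost to her precommitment cost. The leader's weights and the follower's control weight are positive definite. The results are the following.

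\begin{itemize}
\item[1.] Suppose that the weights of the two players agree up to a factor $\kappa>1$. Then the minimax price is the Kantorovich constant $(\kappa+1)^2/(4\kappa)$ (Theorem \ref{th:K}). The upper bound is attained by a leader who adopts the follower's objective, a form of delegation in the spirit of \cite{Rogoff}. The lower bound holds for arbitrary rules, even discontinuous ones. In the games that prove it, the solution of \cite{NLZ} exists, is unique and is time-consistent, but its price is unbounded (Proposition \ref{pr:NLZ}).

\item[2.] If the weights are unrelated, no finite price can therefore be guaranteed. Once decoupled enlargements are allowed, the minimax price becomes exactly $2$, for every horizon $N\ge2$ (Theorem \ref{th:two}).

\item[3.] If decoupled enlargements are allowed but the rule must be linear, the minimax price is $(4/\pi^4+o(1))\ln^2N$ (Theorem \ref{th:lin}). The lower bound holds whatever the dimension of the added state. Thus there are LQ games in which a nonlinear time-consistent rule beats every linear one by a factor that grows with the horizon.
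\end{itemize}

The logarithm in the third result is related to that of the main triangle projection \cite{KP}. The upper bound uses the square root of the summation matrix, which goes back to Bennett \cite{Bennett} and is used for private counting in \cite{FHU}. The test functions for the lower bound were suggested by the Helson--Szeg\H{o} theory of the angle between past and future \cite{HS}.

Section \ref{s:game} sets up the game. Section \ref{s:price} defines the price and states the results, which are proved in Section \ref{s:proofs}. Section \ref{s:num} contains a numerical example, and Section \ref{s:con} concludes.

\emph{Notations.} For an integer $N\ge2$, put $\T_t=\{t,\dots,N-1\}$ and $\T=\T_0$. The restriction of a sequence $v$ to $\T_\tau$ is $v|_{\T_\tau}$. We write $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ for the $l^1$ norm, $e_j$ for the $j$th unit vector, and $\preceq$ for the order of symmetric matrices.

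\section{Stackelberg game}\label{s:game}

The model is that of \cite{NLZ}. The state $X_k\in\R^n$ obeys
\begin{equation}\label{dyn}
X_{k+1}=AX_k+B_1u_k+B_2v_k,\qquad X_t=x,\quad k\in\T_t,
\end{equation}
and the costs are
\begin{equation}\label{cost}
J_i(t,x;u,v)=\sum_{k=t}^{N-1}\big(X_k^TQ_iX_k+u_k^TR_iu_k+v_k^TW_iv_k\big)+X_N^TG_iX_N,\qquad i=1,2.
\end{equation}
The follower chooses $u_k\in\R^{m_1}$ and pays $J_1$. The leader chooses $v_k\in\R^{m_2}$ and pays $J_2$. All weights are nonnegative definite. We call the game \emph{regular} if $R_1,Q_2,R_2,W_2,G_2$ are positive definite.

A \emph{plan} at time $t$ is a sequence $v=(v_k)_{k\in\T_t}$. In a regular game the follower has a unique best response $\alpha^t(x,v)$, which is linear in $(x,v)$. Along the resulting trajectory, the principle of optimality gives
\begin{equation}\label{bellman}
\alpha^t(x,v)|_{\T_\tau}=\alpha^\tau(X_\tau,v|_{\T_\tau}),\qquad\tau\in\T_t.
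\end{equation}
The cost of a plan and the \emph{precommitment cost} are
\[
\J_t(x;v)=J_2(t,x;\alpha^t(x,v),v),\qquad V_t(x)=\min_v\J_t(x;v).
\]
The minimizer is unique and linear in $x$, and $V_t(x)>0$ for $x\ne0$.

It is convenient to view these objects geometrically. Let $\HH$ be the space of all arrays $z=((X_k,u_k,v_k)_{k\in\T},X_N)$, not necessarily satisfying (\ref{dyn}). Let $\|z\|^2$ be the right-hand side of (\ref{cost}) with $i=2$ and $t=0$. This makes $\HH$ a Euclidean space. Let $\F_t(x)\subset\HH$ be the affine subspace of trajectories that start at $(t,x)$ and consist of a plan and its best response, with zero entries before time $t$. Let $\hat z_t(x)$ be its element of least norm. Then $\|z\|^2=\J_t(x;v)$ on $\F_t(x)$, and
\begin{equation}\label{geom}
\F_t(x)=\hat z_t(x)+\F_t(0),\qquad \hat z_t(x)\perp\F_t(0),\qquad\|\hat z_t(x)\|^2=V_t(x).
\end{equation}

In the following game, the follower reacts very strongly to the terminal state that he expects.

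\begin{example}\label{ex:L}
Let $\kappa>1$, $\delta=(\kappa-1)/(\kappa+1)$ and $L\ge1$. The regular game $\G_L$ has state $X=(\xi,\eta,\zeta)^T$, scalar controls, and
\begin{gather*}
\xi_{k+1}=\xi_k,\qquad\eta_{k+1}=u_k,\qquad\zeta_{k+1}=L\eta_k+v_k,\\
Q_2=L^{-6}I,\qquad R_2=1,\qquad W_2=L^{-4},\qquad X^TG_2X=|X|^2+2\delta\xi\zeta,\\
(Q_1,R_1,W_1,G_1)=(1-\delta)(Q_2,R_2,W_2,I).
\end{gather*}
Find the follower's response.
\end{example}

\emph{Solution.} Put $\theta_k=L^{-6}$ for $k<N$ and $\theta_N=1$. The action $u_k$ affects only the states $\eta_{k+1}$ and $\zeta_{k+2}$. Hence $u_{N-1}=0$, and
\begin{equation}\label{focL}
(1+L^{-6})u_k+L\theta_{k+2}\zeta_{k+2}=0,\qquad\zeta_{k+2}=Lu_k+v_{k+1},\qquad t\le k\le N-2.
\end{equation}
In particular, $u_k$ depends on $v_{k+1}$ alone. \hfill$\square$

\section{Price of weak time consistency}\label{s:price}

\subsection{Definition}

\begin{definition}\label{d:rule}
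A \emph{rule} $\sigma$ assigns a plan $\sigma^t(x)$ to every $(t,x)\in\T\times\R^n$. It is \emph{linear}, or \emph{continuous}, if every map $\sigma^t$ is. It is \emph{weakly time-consistent} (\emph{consistent}, for short) if, for all $(t,x)$,
\[
\sigma^t(x)|_{\T_\tau}=\sigma^\tau(X_\tau),\qquad\tau\in\T_t,
\]
where $X$ is the state under $\sigma^t(x)$ and the best response to it. Its \emph{price} is the least $\rho\ge1$ such that
\begin{equation}\label{price}
\J_t(x;\sigma^t(x))\le\rho V_t(x)\qquad\text{for all }(t,x),
\end{equation}
and is $\infty$ if there is no such $\rho$.
\end{definition}

By (\ref{bellman}), the follower's controls under a consistent rule also agree with their recomputed versions, and it suffices to check consistency for $\tau=t+1$. The price of a consistent rule bounds both the loss at the start and the factor that the leader could gain by replanning later. Price $1$ is attainable exactly when the precommitted solution is time-consistent.

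\begin{definition}
A regular game is \emph{$\kappa$-aligned} if $Z_1\preceq Z_2\preceq\kappa Z_1$ for each $Z\in\{Q,R,W,G\}$.
\end{definition}

The game $\G_L$ is $\kappa$-aligned, because $\kappa(1-\delta)=1+\delta$.

\begin{definition}
An \emph{account} is a system $Y_{k+1}=\bar A_kY_k+\bar B_kw_k$ of any finite dimensions, together with a cost $\sum_{k=t}^{N-1}q_k(Y_k,w_k)+q_N(Y_N)$, where the $q_k$ are nonnegative quadratic forms. In the \emph{enlarged game} the state is $(X,Y)$, the leader chooses $(v,w)$, and the cost of the account is added to $J_2$. Equation (\ref{dyn}) and the cost $J_1$ are unchanged.
\end{definition}

Let $U_t(y)$ be the least cost of the account from $Y_t=y$. The precommitment cost of the enlarged game is $V_t(x)+U_t(y)$, and Definition \ref{d:rule} applies with the initial data $(t,x,y)$. Since $U_t(0)=0$, a leader who starts with an empty account is still compared with $V_t(x)$.

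We study three minimax values for the horizon $N$. In each, the infimum is over consistent rules:
\begin{gather*}
\rho_N(\kappa)=\sup_{\kappa\text{-aligned games}}\ \inf_{\sigma}\ \mathrm{price}(\sigma),\\
\rho_N^{\rm acc}=\sup_{\text{regular games}}\ \inf_{\text{accounts}}\ \inf_{\sigma}\ \mathrm{price}(\sigma),\qquad
\rho_N^{\rm lin}=\sup_{\text{regular games}}\ \inf_{\text{accounts}}\ \inf_{\sigma\text{ linear}}\mathrm{price}(\sigma).
\end{gather*}

\subsection{Characterizations}

\begin{theorem}\label{th:K}
Let $N\ge2$, $\kappa>1$ and $K=(\kappa+1)^2/(4\kappa)$.
\begin{itemize}
\item[i)] In a $\kappa$-aligned game, let $\sigma^t(x)$ be the $v$-component of the pair $(u,v)$ that minimizes $J_1(t,x;u,v)$. This rule is linear and consistent, and its price is at most $K$.
\item[ii)] Let $M,\eps>0$, and let $L$ be sufficiently large. In the game $\G_L$, for every $t\le N-2$, every plan $v$ at $(t,e_1)$ satisfies
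\[
\J_t(e_1;v)>MV_t(e_1)\qquad\text{or}\qquad\J_{N-1}(X_{N-1};v_{N-1})>(K-\eps)V_{N-1}(X_{N-1}).
\]
\end{itemize}
Consequently, $\rho_N(\kappa)=K$.
\end{theorem}

\begin{remark}
Part ii) leaves no trade-off: any fixed improvement on $K$ at the last stage can cost an arbitrarily large factor at the start. It is a statement about plans, so it also applies to rules with costless memory, such as a stored multiplier. Letting $\kappa\to\infty$ shows that no finite price can be guaranteed for all regular games by such means.
\end{remark}

An account with a nonzero cost changes the answer.

\begin{theorem}\label{th:two}
Let $N\ge2$.
\begin{itemize}
\item[i)] Every regular game has a time-invariant account for which some continuous consistent rule has price at most $2$.
\item[ii)] For every $\rho<2$ there is a regular game, with $n=3$ and $m_1=m_2=1$, in which every consistent rule has price greater than $\rho$, whatever the account.
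\end{itemize}
Consequently, $\rho_N^{\rm acc}=2$.
\end{theorem}

For linear rules, no constant bound holds. Put
\begin{equation}\label{r}
r_i=4^{-i}\binom{2i}{i},\qquad\Lambda_N=\sum_{i=0}^{N-1}r_i^2.
\end{equation}
Wallis's inequality $r_i^2\le1/(\pi i)$, $i\ge1$, gives $\Lambda_N\le1+(1+\ln N)/\pi$.

\begin{theorem}\label{th:lin}
The following statements hold, with absolute constants $c_0$ and $N_0$.
\begin{itemize}
\item[i)] For $N\ge2$, every regular game has a time-invariant account for which some linear consistent rule has price at most
\[
1+2\Lambda_N+\Big(\frac{2}{\pi}\Lambda_N+\frac{\pi}{2}\Big)^2\le\frac{4}{\pi^4}\ln^2N+c_0\ln N.
\]
\item[ii)] For every $N\ge N_0$ there is a regular game, with $n=3$ and $m_1=m_2=1$, in which every linear consistent rule has price at least
\[
\frac{4}{\pi^4}\ln^2N-c_0\ln N\ln\ln N,
\]
whatever the account.
\end{itemize}
Consequently, $\rho_N^{\rm lin}=(4/\pi^4+o(1))\ln^2N$ as $N\to\infty$.
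\end{theorem}

\begin{remark}
Attach the account of Theorem \ref{th:two} i) to the game of Theorem \ref{th:lin} ii). The result is again a game (\ref{dyn}) (\ref{cost}) with constant nonnegative definite weights, so it belongs to the class studied in \cite{NLZ}. In it, a continuous consistent rule has price at most $2$, while every linear consistent rule has price at least $(4/\pi^4-o(1))\ln^2N$.
\end{remark}

\begin{remark}
The accounts in the upper bounds hold deposits that are lost whatever the leader does later. They raise both sides of (\ref{price}), so they reduce the relative gain from replanning and not the absolute gain. The lower bounds hold even with this freedom. They are worst-case bounds: their games have weights of very different sizes and depend on $N$.
\end{remark}

\subsection{About the open-loop equilibrium solution}

By \cite[Definition 3.1]{NLZ}, a plan $v^*$ with state $X^*$ is an equilibrium for $(t,x)$ if, for each $k\in\T_t$, the leader cannot lower
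\[
J_2\big(k,X_k^*;\alpha^t(x,v)|_{\T_k},v|_{\T_k}\big)
\]
by passing from $v^*$ to a plan $v$ that differs from it only at time $k$. The follower's response is defined there by deviations at single instants, and it equals $\alpha^t$ by convexity.

\begin{proposition}\label{pr:NLZ}
Fix $N\ge2$ and $\kappa>1$. In $\G_L$ the equilibrium exists and is unique for every initial pair, and the equilibria form a linear consistent rule. For $t\le N-2$, its cost at $(t,e_1)$ is at least $(\delta^2-o(1))L^2V_t(e_1)$ as $L\to\infty$.
\end{proposition}

So the price of this solution is unbounded however close the two objectives are, whereas the rule of Theorem \ref{th:K} has price at most $1+(\kappa-1)^2/(4\kappa)$.

\begin{remark}
We check consistency in Proposition \ref{pr:NLZ} directly, because the general assertion in \cite[Section 3.3]{NLZ} needs a further hypothesis: the equilibrium condition at time $k$ depends on $t$ through $\alpha^t$. Take the data of \cite[Example 2.1]{NLZ}, namely $A=B_1=B_2=Q_1=R_1=G_1=W_2=1$, $R_2=W_1=0$, $Q_2=3$, $G_2=2$. A unit change of $v_{N-1}$ changes $u_{N-1}$ by $-1/2$ if $t=N-1$, and by $-2/5$ if $t=N-2$. Since $X_N=(X_{N-1}+v_{N-1})/2$, the equilibrium action $v_{N-1}$ is $-X_{N-1}/3$ in the first case and $-3X_{N-1}/8$ in the second, where $X_{N-1}=80x/291$.
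\end{remark}

\section{Proofs}\label{s:proofs}

\subsection{Proof of Theorem \ref{th:K} and Proposition \ref{pr:NLZ}}

Note that $K=1/(1-\delta^2)$ for $\delta=(\kappa-1)/(\kappa+1)$.

\emph{Part i).} Alignment makes all weights of $J_1$ positive definite. Minimizing $J_1$ over $(u,v)$ is thus a standard LQ problem. Its solution is unique and linear in $x$, and its truncations solve the later problems. Its $u$-component is the best response to its $v$-component. Hence $\sigma$ is linear and consistent.

The cost bound is the Kantorovich--Wielandt argument. Let $z\in\F_t(x)$ be the trajectory of $\sigma^t(x)$, and put $d=\hat z_t(x)-z$. Let $\langle\cdot,\cdot\rangle_1$ be the inner product on $\HH$ given by $J_1$. Since $d$ solves (\ref{dyn}) from the zero state, optimality of $z$ gives $\langle z,d\rangle_1=0$. By alignment, the symmetric form $\langle\cdot,\cdot\rangle-\frac{2\kappa}{\kappa+1}\langle\cdot,\cdot\rangle_1$ has norm at most $\delta$ on $\HH$. Therefore $|\langle z,d\rangle|\le\delta\|z\|\|d\|$, and
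\[
V_t(x)=\|z+d\|^2\ge\|z\|^2-2\delta\|z\|\|d\|+\|d\|^2\ge(1-\delta^2)\|z\|^2.
\]

\emph{Part ii).} The zero plan gives $V_t(e_1)\le1+NL^{-6}$. Suppose that $\J_t(e_1;v)\le MV_t(e_1)$, and let the constants in $O(\cdot)$ depend on $M$ and $N$ only. Then $u_k=O(1)$ and $v_k=O(L^2)$, so $|X_{N-1}|=O(L^2)$. By (\ref{focL}) with $k=N-2$, we have $\zeta_N=O(L^{-1})$. Hence
\[
\J_{N-1}(X_{N-1};v_{N-1})\ge1+2\delta\zeta_N\ge1-O(L^{-1}).
\]
At $(N-1,X_{N-1})$ the leader can instead play $-Lu_{N-2}-\delta=O(L)$. This leads to the terminal state $(1,0,-\delta)^T$, so
\[
V_{N-1}(X_{N-1})\le1-\delta^2+O(L^{-2}).
\]
The ratio of these two costs exceeds $K-\eps$ for large $L$, which proves ii). With $M=K$, it follows that every consistent rule in $\G_L$ has price greater than $K-\eps$. Thus $\rho_N(\kappa)=K$.

\emph{Proposition \ref{pr:NLZ}.} By Example \ref{ex:L}, a change of $v_k$ alters no action of the follower on $\T_k$. With $X_k^*$ held fixed, the only state that it alters is $\zeta_{k+1}$. By convexity, the equilibrium conditions are therefore
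\begin{equation}\label{eqL}
L^{-4}v_k+\theta_{k+1}\zeta_{k+1}+\delta\xi_k\mathbf 1_{\{k=N-1\}}=0,\qquad k\in\T_t.
\end{equation}
Here $\xi_k=\xi_t$ and $\zeta_{t+1}=L\eta_t+v_t$. For $k>t$, (\ref{focL}) gives
\[
v_k=\Big(1+\frac{L^2\theta_{k+1}}{1+L^{-6}}\Big)\zeta_{k+1}.
\]
So (\ref{eqL}) has exactly one solution, and it is linear in $x$. By (\ref{bellman}), its truncation to $\T_\tau$ solves (\ref{eqL}) for the pair $(\tau,X_\tau)$, which proves consistency. For $x=e_1$ and $t\le N-2$,
\begin{equation}\label{zetaeq}
\zeta_N=-\delta\Big(1+L^{-4}+\frac{L^{-2}}{1+L^{-6}}\Big)^{-1}.
\end{equation}
By (\ref{focL}), the cost is at least $u_{N-2}^2=(\delta^2-o(1))L^2$, while $V_t(e_1)\le1+NL^{-6}$. \hfill$\square$

\subsection{Proof of Theorem \ref{th:two} i)}

Both upper bounds use a shift register. Let $q$ be a nonnegative quadratic form on a finite-dimensional space $\mathbb E$. The register has state $Y=(Y^1,\dots,Y^N)\in\mathbb E^N$ and dynamics
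\[
Y^1_{k+1}=w_k,\qquad Y^{j+1}_{k+1}=Y^j_k,\quad1\le j<N.
\]
It has no running cost, and its terminal cost is $\sum_jq(Y^j_N)$. Given $Y_t=y$, define the \emph{deposits} $b_s=y^{t-s}$ for $0\le s<t$ and $b_s=w_s$ for $s\in\T_t$. The other cells of $y$ leave the register by time $N$. Hence
\begin{equation}\label{register}
\text{the cost of the account is }\sum_{s=0}^{N-1}q(b_s),\qquad\text{and}\qquad U_t(y)=\sum_{s<t}q(b_s).
\end{equation}

For the present theorem, a cell holds a pair $(\beta,\bar v)\in\R\times(\R^{m_2})^{\T}$, and $q(\beta,\bar v)=\beta^2$. At $(t,x,y)$, put
\[
D=\max\{V_t(x),U_t(y)\}.
\]
Restrict the sequence stored in $y^1$ to $\T_t$, and let $v$ be its Euclidean projection onto
\[
\{v':\J_t(x;v')\le D\}.
\]
The rule announces $v$ and the deposits
\[
w_t=\big(\sqrt{D-U_t(y)},\,v\big),\qquad w_s=(0,\,v|_{\T_s})\quad\text{for }s>t,
\]
where sequences are padded with zeros. The set above is an ellipsoid of fixed shape, possibly a point, whose center and radius are continuous in $(x,y)$. So the rule is continuous.

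At a later time $\tau$, we have $U_\tau(Y_\tau)=D$, and the stored sequence restricts to $v|_{\T_\tau}$. By (\ref{bellman}),
\[
V_\tau(X_\tau)\le\J_\tau(X_\tau;v|_{\T_\tau})\le\J_t(x;v)\le D.
\]
The rule at time $\tau$ therefore computes the same $D$, keeps the plan, and makes the deposits already announced. Thus it is consistent. By (\ref{register}), its total cost is at most $2D\le2(V_t(x)+U_t(y))$. \hfill$\square$

\subsection{Proof of Theorem \ref{th:lin} i)}

The numbers (\ref{r}) are the Taylor coefficients of $(1-\omega)^{-1/2}$, and $(i+1)r_{i+1}=(i+\frac12)r_i$. For $i,j\ge0$, put
\[
\Gamma_{ij}=r_ir_j\,\frac{i+1/2}{i+j+1},\qquad\text{so that}\qquad\Gamma_{ij}+\Gamma_{ji}=r_ir_j.
\]

\begin{lemma}\label{l:Gamma}
For all $i,j\ge0$,
\begin{equation}\label{conv}
\sum_{l=0}^ir_{i-l}r_l=1,\qquad\sum_{l=0}^ir_{i-l}\Gamma_{jl}=r_{i+j+1}.
\end{equation}
The spectral norm $\gamma$ of $(\Gamma_{ij})_{0\le i,j<N}$ is at most $2\Lambda_N/\pi+\pi/2$.
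\end{lemma}

\begin{proof}
The first identity follows by squaring $(1-\omega)^{-1/2}$. The recursion for $r_i$ gives $\Gamma_{j0}=r_{j+1}$ and
\[
\Gamma_{j,l+1}-\Gamma_{j+1,l}=r_{j+1}\frac{(j+1)r_{l+1}-(j+\frac32)r_l}{j+l+2}=r_{j+1}(r_{l+1}-r_l).
\]
So the formal power series $F_j=\sum_l\Gamma_{jl}\omega^l$ satisfy $F_j-\omega F_{j+1}=r_{j+1}(1-\omega)^{1/2}$. Iteration gives $F_j=(1-\omega)^{1/2}\sum_ir_{i+j+1}\omega^i$, which is the second identity.

For the norm we use two classical facts. The Volterra operator $f\mapsto\int_0^{\,\cdot}f$ on $L^2(0,\Lambda)$ has norm $2\Lambda/\pi$ \cite{Halmos}. The Hilbert matrix $(1/(i+j+1))_{i,j\ge0}$ has norm $\pi$ \cite[Chapter IX]{HLP}.

Let $\Gamma^0_{ij}$ equal $r_ir_j$ for $i>j$, $r_i^2/2$ for $i=j$, and $0$ for $i<j$. Cut $(0,\Lambda_N)$ into consecutive intervals of lengths $r_0^2,\dots,r_{N-1}^2$. Then $\Gamma^0$ is the compression of the Volterra operator to the normalized indicators of these intervals, so its norm is at most $2\Lambda_N/\pi$. The recursion shows that $r_i^2(i+\frac12)$ decreases from $\frac12$. Hence
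\[
|\Gamma_{ij}-\Gamma^0_{ij}|\le r_ir_j\frac{\min(i,j)+1/2}{i+j+1}\le\frac{1}{2(i+j+1)},
\]
and $\Gamma-\Gamma^0$ has norm at most $\pi/2$.
\end{proof}

\emph{The rule.} Take the shift register with $\mathbb E=\HH$ and $q=\|\cdot\|^2$. Let $E_t$ be the orthogonal projection of $\HH$ that erases the entries before time $t$, and let $P_t$ be the orthogonal projection onto $\F_t(0)$. Since $P_t=E_tP_t=P_tE_t$, the map $\Pi_t=I-E_t+P_t$ is an orthogonal projection too.

At $(t,x,y)$, the leader reads the array
\[
S^-=\sum_{s<t}r_{t-1-s}b_s
\]
from her past deposits, and forms
\[
z=\hat z_t(x)+P_tS^-\in\F_t(x),\qquad S=(I-E_t)S^-+z=\hat z_t(x)+\Pi_tS^-.
\]
She announces the plan contained in $z$. Her deposits $b_t,\dots,b_{N-1}$ are the unique solution of the triangular system
\begin{equation}\label{tri}
\sum_{s=0}^kr_{k-s}b_s=S,\qquad k\in\T_t.
\end{equation}
This rule is linear in $(x,y)$.

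\emph{Consistency.} At time $t+1$ she reads the array $S$, by (\ref{tri}) with $k=t$. By (\ref{bellman}), $E_{t+1}S=E_{t+1}z$ lies in $\F_{t+1}(X_{t+1})$. So (\ref{geom}) gives
\[
\hat z_{t+1}(X_{t+1})+P_{t+1}S=E_{t+1}z.
\]
The new plan is thus the truncation of the old one, and the new value of $S$ equals the old one. The system (\ref{tri}) then yields the same remaining deposits.

\emph{Cost.} Write $V=V_t(x)$, $U=U_t(y)$, and $\beta_j=b_{t-1-j}$ for $0\le j<t$. Then $U=\sum_j\|\beta_j\|^2$ and $S^-=\sum_jr_j\beta_j$. By (\ref{geom}) and the Cauchy--Schwarz inequality,
\[
\|z\|^2\le V+\|S^-\|^2\le V+\Lambda_NU.
\]
For $k=t+i$, equation (\ref{tri}) reads $\sum_{l=0}^ir_{i-l}b_{t+l}=S-\sum_jr_{i+j+1}\beta_j$. By (\ref{conv}), its solution is
\[
b_{t+i}=r_iS-\sum_j\Gamma_{ji}\beta_j
=r_i\hat z_t(x)+\sum_j\Gamma_{ij}\Pi_t\beta_j-\sum_j\Gamma_{ji}(I-\Pi_t)\beta_j.
\]
The last two sums are orthogonal to each other, so their squared norms, summed over $i$, total at most $\gamma^2U$. Consequently,
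\[
\sum_{s\in\T_t}\|b_s\|^2\le\big(\sqrt{\Lambda_NV}+\gamma\sqrt U\big)^2\le(\Lambda_N+\gamma^2)(V+U).
\]
The total cost $\|z\|^2+U+\sum_{s\in\T_t}\|b_s\|^2$ is therefore at most $(1+2\Lambda_N+\gamma^2)(V+U)$. Lemma \ref{l:Gamma} completes the proof. \hfill$\square$

\subsection{Proof of Theorem \ref{th:two} ii) and Theorem \ref{th:lin} ii)}

We build a game in which the leader's main cost is alternately avoidable and unavoidable. For $\lambda\ge2$ and $0<\eps<1$, let $\G_{\lambda,\eps}$ be the regular game with state $X=(\xi,\eta,\zeta)^T$ and
\begin{gather*}
\xi_{k+1}=\lambda^{-1}\xi_k+u_k,\qquad\eta_{k+1}=-\lambda\eta_k+u_k,\qquad\zeta_{k+1}=v_k,\\
J_1=\sum_{k=t}^{N-1}u_k^2+(\zeta_N-\eta_N)^2,\qquad
J_2=\xi_N^2+\sum_{k=t}^{N-1}(\eps u_k^2+\eps^2v_k^2)+\eps^3\sum_{k=t}^N|X_k|^2.
\end{gather*}
Put $p=\zeta_N-\eta_N$ and $s_t=\sum_{i=0}^{N-1-t}\lambda^{2i}$, and note that $s_{t+1}\le\lambda^{-2}s_t$. The follower's first-order conditions are $u_k=(-\lambda)^{N-1-k}p$. They give
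\begin{equation}\label{resp}
\sum_{k=t}^{N-1}u_k^2=s_tp^2,\qquad v_{N-1}=(1+s_t)p+(-\lambda)^{N-t}\eta_t,
\end{equation}
and
\begin{equation}\label{parity}
\xi_N=\begin{cases}\lambda^{t-N}\xi_t,&N-t\text{ even},\\ \lambda^{t-N}\xi_t+p,&N-t\text{ odd}.\end{cases}
\end{equation}

By (\ref{resp}), the leader can obtain any $p$ through $v_{N-1}$, with her other actions equal to zero. Let her take $p=0$ if $N-t$ is even, and $p=-\lambda^{t-N}\xi_t$ if it is odd. Then $v_{N-1}$ and all state coordinates except $\zeta_t$ are linear in $(\xi_t,\eta_t)$, with coefficients independent of $\eps$. So there is a constant $C=C(N,\lambda)$ such that
\begin{equation}\label{Vbound}
V_t(X)\le C(\eps^2\xi^2+\eps^2\eta^2+\eps^3\zeta^2)+
\begin{cases}(\lambda^{t-N}\xi)^2,&N-t\text{ even},\\ \eps s_t(\lambda^{t-N}\xi)^2,&N-t\text{ odd}.\end{cases}
\end{equation}

Let $m=\lfloor N/2\rfloor$. For $c\in\R^m$, define two kinds of truncation:
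\begin{align*}
\mathsf P_jc&=(c_1,\dots,c_j,0,\dots,0),&&1\le j\le m,\\
\mathsf P'_jc&=\mathsf P_jc-(c_1+\dots+c_j)e_{j+1},&&1\le j<m.
\end{align*}

\begin{proposition}\label{pr:red}
Let $1\le\rho<\infty$. Suppose that each game $\G_{\lambda,\eps}$ has an account and a consistent rule of price at most $\rho$. Then $\rho\ge2$. If these rules are linear, there is a nonnegative quadratic form $\Phi$ on $\R^m$ such that, for all $c$ and all admissible $j$,
\begin{equation}\label{Phi}
1\le\Phi(e_j)\le\rho,\qquad\Phi(\mathsf P_jc)\le\rho\,\Phi(c),\qquad\Phi(\mathsf P'_jc)\le\rho\,\Phi(c).
\end{equation}
\end{proposition}

\begin{proof}
The constants in $O(\cdot)$ depend on $N,\lambda,\rho$, but not on $\eps$, the account or the rule.

\emph{Step 1: test trajectories.} Let $t_1<\dots<t_m=N-2$ be the times $t\in\T$ with $N-t$ even. Let $z^j$ be the trajectory of the enlarged game that the rule generates from time $t_j$, with $X=\lambda^{N-t_j}e_1$ and $Y=0$. Extend it by zero before $t_j$, and let $p_j$ be its value of $p$.

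By (\ref{parity}), $z^j$ has $\xi_N=1$. By (\ref{Vbound}), its total cost is at most $\rho+O(\eps)$. Its controls are therefore $u_k=O(\eps^{-1/2})$ and $v_k=O(\eps^{-1})$, and along it
\begin{equation}\label{size}
\eps s_{t_j}p_j^2\le\rho+O(\eps),\qquad\xi_k,\eta_k=O(\eps^{-1/2}),\qquad\zeta_k=O(\eps^{-1}).
\end{equation}
For $c\in\R^m$, put $z(c)=\sum_jc_jz^j$, and write $X_\tau(c)$ for its $X$-component at time $\tau$. The $(Y,w)$-component of $z(c)$ is a trajectory of the account from $Y_0=0$. Let $a(c)$ be its cost over the whole horizon, and define
\[
\Phi(c)=a(c)+(c_1+\dots+c_m)^2.
\]
Both $a$ and $\Phi$ are nonnegative quadratic forms, and $1\le\Phi(e_j)\le\rho+O(\eps)$.

\emph{Step 2: replanning at time $\tau\in\T$.} Suppose that $c'_i=0$ whenever $t_i>\tau$, and $c'_i=c_i$ whenever $t_i<\tau$. If the rule is linear, we claim that
\begin{equation}\label{key}
\Phi(c')\le\rho\,a(c)+\rho V_\tau(X_\tau(c')).
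\end{equation}
By consistency, each $z^i$ with $t_i\le\tau$ agrees from time $\tau$ on with the trajectory that the rule generates from its state at $\tau$. By linearity, the same is true of $z(c')$.

The account components of $z(c)$ and $z(c')$ have the same inputs before $\tau$. So they have the same state $Y_\tau$ and the same cost $a^-$ before $\tau$. The continuation of $z(c)$ shows that $U_\tau(Y_\tau)\le a(c)-a^-$. On the other hand, $z(c')$ has $\xi_N=\sum_ic'_i$, so its total cost from time $\tau$ is at least $\Phi(c')-a^-$. The price bound at time $\tau$ now gives
\[
\Phi(c')-a^-\le\rho\big(V_\tau(X_\tau(c'))+a(c)-a^-\big).
\]
This implies (\ref{key}), because $\rho\ge1$. If $c=c'=e_m$ and $\tau=N-1$, the argument does not use linearity.

\emph{Step 3: the two truncations.} First take $\tau=t_j+1$ and $c'=\mathsf P_jc$. Here $N-\tau$ is odd, so (\ref{parity}) gives $\lambda^{\tau-N}\xi_\tau=\sum_{i\le j}c_i(1-p_i)$ along $z(c')$. For $i\le j$ we have $s_\tau\le\lambda^{-2}s_{t_i}$. Hence (\ref{size}) yields
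\[
\sqrt{\eps s_\tau}\,|1-p_i|\le\lambda^{-1}\sqrt\rho+O(\sqrt\eps).
\]
By (\ref{size}), the first term of (\ref{Vbound}) is $O(\eps)|c|_1^2$. So (\ref{key}) gives
\begin{equation}\label{stop}
\Phi(\mathsf P_jc)\le\rho\,a(c)+\big(\rho^2\lambda^{-2}+O(\sqrt\eps)\big)|c|_1^2.
\end{equation}
Next take $\tau=t_{j+1}$ and $c'=\mathsf P'_jc$. Now $N-\tau$ is even and $z(c')$ has $\xi_N=0$, so it has $\xi_\tau=0$. In the same way,
\begin{equation}\label{kill}
\Phi(\mathsf P'_jc)\le\rho\,a(c)+O(\eps)|c|_1^2.
\end{equation}

\emph{Step 4: limits.} For arbitrary consistent rules, (\ref{stop}) holds with $j=m$ and $c=e_m$. Together with $a(e_m)\le\rho-1+O(\eps)$, it gives
\[
1\le(\rho-1)^2+\rho^2\lambda^{-2}+O(\sqrt\eps).
\]
Letting $\eps\to0$ and then $\lambda\to\infty$, we obtain $\rho\ge2$.

For linear rules, the matrices of the forms $\Phi$ are nonnegative definite with bounded diagonals. We may therefore pass to the limit along a subsequence as $\eps\to0$, and then along a subsequence as $\lambda\to\infty$. Since $a\le\Phi$, inequalities (\ref{stop}) and (\ref{kill}) give (\ref{Phi}) for the limit.
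\end{proof}

The first assertion of Proposition \ref{pr:red} proves Theorem \ref{th:two} ii). It remains to show that no quadratic form keeps both kinds of truncation small.

\begin{lemma}\label{l:fourier}
There is an absolute constant $C_1$ with the following property. If a nonnegative quadratic form on $\R^m$, $m\ge2$, satisfies (\ref{Phi}), then for every real $\ell\ge3$,
\begin{equation}\label{final}
\frac1\rho\le4\sinh^2\Big(\frac{\pi^2}{4\ln\ell}\Big)+C_1\frac{\ell}{m}.
\end{equation}
\end{lemma}

\begin{proof}
In this proof the constants in $O(\cdot)$ are absolute. The entries $\Phi_{ab}$ of the form have modulus at most $\rho$. Hence
\begin{equation}\label{lip}
|\Phi(c)-\Phi(c')|\le\rho\,|c-c'|_1|c+c'|_1.
\end{equation}

\emph{Step 1: averaging over translations.} For a real sequence $f\in l^1(\mathbb Z)$, put
\[
f[j]=(f_{a-j})_{a=1}^m\in\R^m,\qquad\hat f(\vartheta)=\sum_kf_{-k}e^{\mathrm ik\vartheta}.
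\]
Parseval's identity gives
\begin{equation}\label{parseval}
\frac1m\sum_{j\in\mathbb Z}\Phi(f[j])=\int_{-\pi}^{\pi}|\hat f|^2d\mu,\qquad
d\mu=\frac1m\sum_{a,b}\Phi_{ab}e^{\mathrm i(a-b)\vartheta}\frac{d\vartheta}{2\pi}.
\end{equation}
The measure $\mu$ is nonnegative because $\Phi$ is. Its mass is $\frac1m\sum_a\Phi_{aa}\ge1$.

\emph{Step 2: test sequences.} On the closed unit disc, define
\[
h(\omega)=\frac{\pi}{2\ln\ell}\,\log\frac{1}{1-(1-1/\ell)\omega},\qquad
\sin h=\sum_{k\ge0}\psi_k\omega^k,\qquad\cos h=\sum_{k\ge0}\phi_k\omega^k.
\]
Then $h(0)=0$ and $h(1)=\pi/2$, so
\begin{equation}\label{ends}
\psi_0=0,\qquad\sum_{k\ge0}\phi_k=0.
\end{equation}
The argument of the logarithm has positive real part, so $|\operatorname{Im}h|\le\pi^2/(4\ln\ell)$. The Taylor coefficients of $h$ are nonnegative. Thus $|\psi_k|+|\phi_k|$ is at most the $k$th coefficient of $\sinh h+\cosh h=e^h$, and
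\begin{equation}\label{moments}
\sum_k(|\psi_k|+|\phi_k|)\le e^{\pi/2},\qquad\sum_kk(|\psi_k|+|\phi_k|)\le e^{\pi/2}h'(1)=O(\ell).
\end{equation}

Let $f,g$ be the odd sequences on $\mathbb Z$ with $f_{-k}=\psi_k$ and $g_{-k}=\phi_k$ for $k\ge1$. Let $f^-,g^-$ vanish at positive indices, with $f^-_{-k}=\psi_k$ and $g^-_{-k}=\phi_k$ for $k\ge0$. With $h=h(e^{\mathrm i\vartheta})$,
\[
\widehat{f^-}=\sin h,\qquad\widehat{g^-}=\cos h,\qquad\hat f=2\mathrm i\operatorname{Im}\sin h,\qquad\hat g=2\mathrm i\operatorname{Im}\cos h.
\]
It follows that
\begin{equation}\label{pointwise}
|\widehat{f^-}|^2+|\widehat{g^-}|^2\ge1,\qquad
|\hat f|^2+|\hat g|^2=4\sinh^2(\operatorname{Im}h)\le4\sinh^2\Big(\frac{\pi^2}{4\ln\ell}\Big).
\end{equation}

\emph{Step 3: truncation.} For $2\le j\le m$, (\ref{ends}) gives
\[
f^-[j]=\mathsf P_{j-1}f[j],\qquad g^-[j]=\mathsf P'_{j-1}g[j]-\Big(\sum_{k\ge j}\phi_k\Big)e_j.
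\]
All these vectors have $l^1$ norm $O(1)$. By (\ref{Phi}) and (\ref{lip}),
\[
\Phi(f^-[j])+\Phi(g^-[j])\le\rho\big(\Phi(f[j])+\Phi(g[j])\big)+O(\rho)\sum_{k\ge j}|\phi_k|.
\]
By (\ref{moments}), the error terms sum to $O(\rho\ell)$.

Now consider $j\notin\{2,\dots,m\}$. The coefficients $\psi_k,\phi_k$ occur in $f^-[j],g^-[j]$ only when $k+1\le j\le k+m$. At most $k+1$ of these indices lie outside $\{2,\dots,m\}$. By (\ref{lip}) with $c'=0$ and (\ref{moments}), the sum of $\Phi(f^-[j])+\Phi(g^-[j])$ over all such $j$ is also $O(\rho\ell)$.

Sum over $j\in\mathbb Z$, divide by $m$, and use (\ref{parseval}):
\[
\int\big(|\widehat{f^-}|^2+|\widehat{g^-}|^2\big)d\mu\le\rho\int\big(|\hat f|^2+|\hat g|^2\big)d\mu+O(\rho\ell/m).
\]
Since $\mu$ has mass at least $1$, (\ref{pointwise}) yields (\ref{final}).
\end{proof}

For large $N$, take $\ell=m/\ln^3m$ with $m=\lfloor N/2\rfloor$. Then (\ref{final}) becomes
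\[
\frac1\rho\le\frac{\pi^4}{4\ln^2N}\Big(1+O\Big(\frac{\ln\ln N}{\ln N}\Big)\Big).
\]
For suitable $c_0$ and $N_0$, and all $N\ge N_0$, the number $\rho=\frac{4}{\pi^4}\ln^2N-c_0\ln N\ln\ln N$ is at least $1$ and violates this inequality. By Proposition \ref{pr:red}, some game $\G_{\lambda,\eps}$ then has no account with a linear consistent rule of price at most $\rho$. This proves Theorem \ref{th:lin} ii). \hfill$\square$

\section{Numerical example}\label{s:num}

\begin{example}
Take $\G_L$ with $\kappa=3$, $L=10$ and $N=3$, so that $K=4/3$. At the initial pair $(0,e_1)$, compare the precommitted plan, the equilibrium of \cite{NLZ}, and the plan of Theorem \ref{th:K} i).
\end{example}

\emph{Solution.} All three plans have $v_0=v_1=0$, so by (\ref{focL}) each is determined by $\zeta=\zeta_3$. With rounded coefficients,
\[
\J_0=1+\zeta+102.02\,\zeta^2,\qquad\J_2=1+\zeta+2.02\,\zeta^2,\qquad V_2(X_2)=0.75+10^{-4}(0.5-100\zeta)^2.
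\]
The precommitted plan minimizes $\J_0$, which gives $V_0(e_1)=0.9976$. The equilibrium is given by (\ref{zetaeq}). The plan of Theorem \ref{th:K} i) is zero. The ratios are as follows.
\begin{center}
\begin{tabular}{lccc}
\hline
Plan&$\zeta_3$&$\J_0/V_0$&$\J_2/V_2$\\
\hline
Precommitted&$-0.0049$&$1$&$1.327$\\
Equilibrium of \cite{NLZ}&$-0.4950$&$25.57$&$1$\\
Theorem \ref{th:K} i)&$0$&$1.002$&$1.333$\\
\hline
\end{tabular}
\end{center}
The equilibrium removes the gain from replanning at the last stage, but it multiplies the initial cost by more than $25$. This illustrates the alternative in Theorem \ref{th:K} ii). \hfill$\square$

\section{Conclusion}\label{s:con}

For regular finite-horizon LQ Stackelberg games, we have found the worst-case price of weak time consistency in three settings. It is $(\kappa+1)^2/(4\kappa)$ for $\kappa$-aligned games. It is $2$ for arbitrary regular games once a decoupled account may be added, and $(4/\pi^4+o(1))\ln^2N$ if the rule must then be linear. We have not determined the exact price when alignment and accounts are combined, or the least dimension of an account that achieves the upper bounds.

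\end{document}
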